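# Tensor Robust Principal Component Analysis: Limits of Exact Recovery of Random Low-Rank Tensors via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

*Lu et al. showed that a semidefinite program, built on the tensor nuclear norm of the t-SVD, separates a low-rank tensor from sparse errors. We ask how far any other regularizer could go. Let an $n\times n\times n$ tensor be a sum of $r\le n^3$ independent Gaussian rank-one terms, and corrupt a random fraction $\rho$ of its entries by errors with random signs. Take any finite convex regularizer, fixed before the data are seen, whose epigraph has a semidefinite description of size $d$. We prove that if this regularizer plus an $\ell_1$ penalty recovers the tensor with probability at least $4/5$, then*
$$r\le C\rho^{-1}n^{3/2}\sqrt{\log d}\,\log^3 n .$$
*For regularizers that are norms, we also prove that recovery needs $\min\{n^3,\ rn^{3/2}/\sqrt{\log d}\}$ Gaussian measurements, up to powers of $\log n$. The same holds for randomly sampled entries when $r\ge C\log^6n$. For polynomial $d$, this matches the best known tensor completion guarantee up to logarithmic factors. No complexity-theoretic assumption is used. The main tool is a theorem stating that, after smoothing, low-degree truncation nearly preserves positive semidefiniteness.*

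## 1. Introduction

Robust PCA [5] recovers a low-rank matrix from gross sparse errors by convex optimization, at nearly the largest rank that a parameter count allows. Much of the work on tensor recovery is a search for a tractable regularizer that does the same for multi-way data. Given $\mathcal X=\mathcal L_0+\mathcal S_0$, one chooses a convex function $R$ and solves
$$\min_{\mathcal L,\mathcal S}\ R(\mathcal L)+\lambda\|\mathcal S\|_1,\quad\text{s.t. }\mathcal X=\mathcal L+\mathcal S.\tag{1}$$
If only the projection of $\mathcal L_0$ onto a subspace $E$ is observed, one solves
$$\min_{\mathcal L}\ R(\mathcal L),\quad\text{s.t. }P_E\mathcal L=P_E\mathcal L_0.\tag{2}$$

Lu et al. [15] note that the natural relaxation of the CP rank is intractable and that sums of nuclear norms of unfoldings are suboptimal. They instead take $R$ to be a multiple of the nuclear norm of the block circulant matricization. For incoherent $n\times n\times n$ tensors, their theorem corrects a constant fraction of errors at tubal rank up to order $n/\log^2n$. The tubal rank is at most the CP rank, so this also covers incoherent tensors of such CP rank. However, a tensor of CP rank $r$ has only $3rn$ parameters, which leaves room for $r$ of order $n^2$.

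Problem (2) has a similar gap. Unfolding needs order $rn^2$ measurements [16]. Regularizers from the sum-of-squares hierarchy reduce the number of sampled entries to $rn^{3/2}\,\mathrm{polylog}\,n$ [2, 18, 13], which is still far above $rn$. Could a better regularizer close these gaps?

The existing evidence against this is of three kinds.

- Lower bounds hold for particular relaxations, such as sums of nuclear norms [16] and the sum-of-squares hierarchy [2, 11].
- Other lower bounds rest on unproved hardness hypotheses [2, 19].
- Lee, Raghavendra and Steurer [14] proved lower bounds for arbitrary semidefinite programs, and Harrow, Natarajan and Wu [10] transferred them to tensor optimization. These concern worst-case instances. For random constraint satisfaction problems, Brown-Cohen and Raghavendra [4] treated linear programs.

We prove that, for Gaussian tensors of CP rank $r$, the exponent $3/2$ is a limit for semidefinite regularizers of polynomial size that are fixed in advance. This holds for (1) with any finite convex $R$. It holds for (2) with any norm $R$, provided in the case of entry sampling that $r$ is at least polylogarithmic. In these settings, coming within logarithmic factors of the parameter count requires size $\exp(n/\mathrm{polylog}\,n)$. To our knowledge, these are the first unconditional recovery bounds that cover all such semidefinite programs.

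Section 2 collects definitions and standard tools. Section 3 states the results for tensors of any fixed order, and Section 4 proves them. Section 5 lists what remains open.

## 2. Notations and Preliminaries

We fix an order $k\ge3$ and consider real $n\times\cdots\times n$ tensors, $n\ge2$, written in script letters. They have $N=n^k$ entries, indexed by $\alpha\in[n]^k$. The norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ are entrywise. For a set $T$ of indices, $P_T$ zeroes the entries outside $T$. A *random set of density $\delta$* contains each index independently with probability $\delta$.

We write $\mathbb S^d_+$ for the positive semidefinite $d\times d$ matrices. For a symmetric matrix $M$ we put $\nu(M)=\max\{0,-\lambda_{\min}(M)\}$. The constants $c,C>0$ may change from line to line. They depend only on $k$ and, where it appears, on a probability level $\eta$. The convex sets below are semialgebraic, so all selections from them can be made measurably.

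**Definition 2.1** *(Lift and size)* A convex set has a *lift of size $d$* if it is an affine image of the intersection of $\mathbb S^d_+$ with an affine subspace. A convex function has *size $d$* if its epigraph has a lift of size $d$.

We always take $d\ge3$. Affine images and affine sections do not increase the size. Under intersections and Minkowski sums, sizes add. The tensor nuclear norm of [15] has size $O(n^2)$. Sums of nuclear norms of unfoldings and sum-of-squares norms of fixed degree have polynomial size. We do not require that a lift be efficiently constructible.

**Fact 2.2** *(Factorization [9])* Let $K$ be the unit ball of a seminorm and $K^\circ$ its polar. Suppose $K$ or $K^\circ$ has a lift of size $d$. Then $K^\circ$ has a lift of size $d$, and there are maps $P:K^\circ\to\mathbb S^d_+$ and $Q:K\to\mathbb S^d_+$ such that
$$1-\langle y,x\rangle=\operatorname{tr}(P(y)Q(x)).$$

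The result in [9] concerns convex bodies, and we apply it inside the span of $K^\circ$.

**Fact 2.3** *(Small balls [6])* If $F$ is a polynomial of degree at most $k$ in Gaussian variables, with values in a seminormed space, then
$$\mathbb P\big(\|F\|<\varepsilon(\mathbb E\|F\|^2)^{1/2}\big)\le C\varepsilon^{1/k}.$$
In particular, the median, mean and root mean square of $\|F\|$ are comparable.

Let $f$ be a function of a standard Gaussian vector $g$. We write $f^{(j)}$ for its Hermite component of degree $j$, and $f^{\le j}$ for the sum of the components up to degree $j$. For $|s|\le1$, the Ornstein–Uhlenbeck operator is
$$U_sf(g)=\mathbb E_{g'}f\big(sg+\sqrt{1-s^2}\,g'\big)=\sum_js^jf^{(j)}(g).$$

**Fact 2.4** *(Hypercontractivity, see [12])* For a polynomial $f$ with values in a Hilbert space and $p\ge2$,
$$(\mathbb E\|f\|^p)^{2/p}\le\sum_j(p-1)^j\,\mathbb E\|f^{(j)}\|^2 .$$

## 3. Semidefinite Tensor RPCA and Our Results

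### 3.1. The Random Model

A *Gaussian rank-one tensor* is $\mathcal A=g_1\otimes\cdots\otimes g_k$, where the $g_i\in\mathbb R^n$ are independent standard Gaussian vectors. The low-rank component is
$$\mathcal L_0=\mathcal A_1+\cdots+\mathcal A_r,\qquad1\le r\le N,$$
where the $\mathcal A_i$ are independent copies of $\mathcal A$.

In (1), the support $\Omega$ of $\mathcal S_0$ is a random set of density $\rho\in(0,1]$. The signs on $\Omega$ are independent and uniform, as in the experiments of [15]. The support and signs are independent of $\mathcal L_0$, and the magnitudes are arbitrary. We say that (1) *succeeds* if $(\mathcal L_0,\mathcal S_0)$ is a minimizer for some $\lambda>0$. Thus $\lambda$ may be tuned with knowledge of the answer, and uniqueness is not required.

In (2), the subspace $E$ is independent of $\mathcal L_0$ and is of one of two types.

- For *$m$ Gaussian measurements*, $E$ is a uniformly random subspace of dimension $m$.
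- For *$m$ sampled entries*, $E$ consists of the tensors supported on a random set of density $m/N$.

We say that (2) succeeds if $\mathcal L_0$ is a minimizer.

The regularizer $R$ may depend on $n,k,r,\rho$ and $m$. It may not depend on the data or on $E$. All our bounds involve
$$\Lambda=n^{k/2}(\log d)^{k/2-1},$$
which equals $n^{3/2}\sqrt{\log d}$ for 3-way tensors.

### 3.2. Main Results

**Theorem 3.1** *Let $R$ be a finite convex function of size $d$. If (1) succeeds with probability at least $4/5$ in the model of Section 3.1, then*
$$r\le C\rho^{-1}\Lambda\log^3N.$$
*If $R$ is a norm, the same holds with $4/5$ replaced by any fixed $\eta\in(0,1)$.*

**Theorem 3.2** *Let $R$ be a norm of size $d$. Suppose (2) succeeds with probability at least $\eta\in(0,1)$ in the model of Section 3.1.*

*(a) For Gaussian measurements,*
$$m\ge cN\min\Big\{1,\frac r{\Lambda\log^3N}\Big\}.$$

*(b) For sampled entries, if $r\ge C\log^{k+3}N$, then*
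$$m\ge cN\min\Big\{1,\frac r{\Lambda\log^{k+3}N}\Big\}.$$

Take $k=3$, $\rho$ constant and $0<\varepsilon\le1/2$. By Theorem 3.1, recovery at CP rank $n^{3/2+\varepsilon}$ requires $\log d\ge n^{2\varepsilon}/\mathrm{polylog}\,n$.

For completion, Kivva and Potechin [13] show that a norm of polynomial size succeeds with high probability from $rn^{3/2}\,\mathrm{polylog}\,n$ entries when $r\le n^{3/2}/\mathrm{polylog}\,n$. By Theorem 3.2(b), their bound is optimal up to logarithmic factors among all norms of polynomial size, once $r\ge C\log^6n$.

### 3.3. A Comparison Inequality

Both theorems follow from one inequality. It limits how much more a small semidefinite program can charge for noise than for a rank-one tensor.

**Theorem 3.3** *Let $\|\cdot\|$ be a seminorm whose unit ball, or its polar, has a lift of size $d$. Let $\mathcal G$ have independent standard Gaussian entries, and let $T$ be an independent random set of density $\delta\in(0,1]$. Then, for a Gaussian rank-one tensor $\mathcal A$,*
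$$\mathbb E\|P_T\mathcal G\|\le C\sqrt{1+\delta\Lambda}\,\log^{3/2}N\ \mathbb E\|\mathcal A\|.$$
*The same holds if $\mathcal G$ is replaced by a tensor of independent uniform signs.*

For example, let $k=3$ and let $\|\cdot\|_\otimes$ be the projective norm, the intractable relaxation of the CP rank. Then $\mathbb E\|\mathcal A\|_\otimes\le n^{3/2}$. The dual norm of $\mathcal G$ has mean $O(\sqrt n)$, so $\mathbb E\|\mathcal G\|_\otimes\ge cn^{5/2}$. Hence no norm of size $d$ approximates $\|\cdot\|_\otimes$ within a factor smaller than $c(n/\log d)^{1/4}/\log^{3/2}n$.

## 4. Proofs

We test a factorization of the regularizer against a truncated likelihood ratio. This is the pseudo-calibration method of Barak et al. [1], which was applied to linear programs in [4]. The difficulty is to show that the resulting matrices are nearly positive semidefinite when nothing is known about the factorization. Lemma 4.1 does this, and it is the main new step.

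Its proof follows a stochastic localization process [8]. Applying Itô's formula to a negative part is familiar from comparison theorems for stochastic PDEs [7].

### 4.1. Truncation Nearly Preserves Positivity

**Lemma 4.1** *Let $f:\mathbb R^N\to\mathbb S^d_+$ be bounded and measurable, and let $D\ge1$ be an integer. Put $p=\max\{4,\log(N+1)\}$, $w=1/60$ and $\theta=w/\sqrt{18p}$. Then, under the standard Gaussian measure,*
$$\Big(\mathbb E\,\nu\big(U_\theta f^{\le2D}\big)^p\Big)^{1/p}\le d^{1/p}\,2^{-D}\Big(\mathbb E\|f^{\le2D}\|_F^2\Big)^{1/2}.$$

**Proof.** Put $h_0=f^{\le2D}$ and $b^2=\mathbb E\|h_0\|_F^2$.

*Step 1: a weighted moment matrix.* Let $V$ be the space of $\mathbb R^d$-valued polynomials of degree at most $D$ in $z\in\mathbb R^N$, with the Gaussian inner product. Then $\dim V\le d(N+1)^D\le de^{pD}$. For a polynomial $h$ with values in the symmetric matrices, define a symmetric operator $F(h)$ on $V$ by
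$$\langle y,F(h)x\rangle=\mathbb E_z\big[(U_wy)^\top h\,(U_wx)\big].$$
The matrix $(U_wx)(U_wx)^\top$ has degree at most $2D$, so $h_0$ may be replaced by $f$ in $\langle x,F(h_0)x\rangle$. Hence $F(h_0)\succeq0$. Restricting to constant $x$ gives
$$\nu(\mathbb E_zh)\le\nu(F(h)).\tag{3}$$

Write $\partial_\alpha$ for the partial derivatives and $\partial_\alpha^*=z_\alpha-\partial_\alpha$ for their Gaussian adjoints. Put $\mathsf L=\Delta-z\cdot\nabla=-\sum_\alpha\partial_\alpha^*\partial_\alpha$. We have
$$\partial_\alpha U_w=wU_w\partial_\alpha,\qquad\partial_\alpha^*U_w=w^{-1}U_w\partial_\alpha^*.$$
Abbreviate $F=F(h)$ and set $Jx=w^{D+1}(h\,U_wx)^{(D+1)}$. For vector polynomials $X,Y$, integration by parts gives
$$\mathbb E[Y^\top(\partial_\alpha h)X]=\mathbb E[(\partial_\alpha^*Y)^\top hX]-\mathbb E[Y^\top h\,\partial_\alpha X].$$
Take $X=U_wx$ and $Y=U_wy$, and separate the component of degree $D+1$ in $\partial_\alpha^*y$. This yields
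$$wF(\partial_\alpha h)=\partial_\alpha F-w^2F\partial_\alpha+\partial_\alpha J,\tag{4}$$
where the products on the right are compositions of operators.

Next, $\mathsf L$ is self-adjoint, and
$$\mathsf L(XX^\top)=2\sum_\alpha\partial_\alpha X\,\partial_\alpha X^\top+X(\mathsf LX)^\top+(\mathsf LX)X^\top.$$
Hence, if $Fx=\lambda_xx$,
$$\tfrac12\langle x,F(\mathsf Lh)x\rangle=\sum_\alpha\Big(w^2\langle\partial_\alpha x,F\partial_\alpha x\rangle-\lambda_x\|\partial_\alpha x\|^2\Big).\tag{5}$$

*Step 2: the flow.* Let $B_t$ be a standard Brownian motion in $\mathbb R^N$. For $0\le t\le\theta^2$, put $h_t(z)=h_0(B_t+\sqrt{1-t}\,z)$. Itô's formula gives
$$\mathrm dh_t=\frac1{\sqrt{1-t}}\sum_\alpha\partial_\alpha h_t\,\mathrm dB_{t,\alpha}+\frac{\mathsf Lh_t}{2(1-t)}\,\mathrm dt.$$
At $t=\theta^2$, the matrix $\mathbb E_zh_t$ has the law of $U_\theta h_0(g)$.

Let $\psi(s)=\max\{0,-s\}^p$ and $\Phi(t)=\mathbb E\operatorname{tr}\psi(F(h_t))$. Then $\Phi(0)=0$. By (3), it suffices to bound $\Phi(\theta^2)$.

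The map $F\mapsto\operatorname{tr}\psi(F)$ is twice continuously differentiable, and its derivatives grow polynomially. A second use of Itô's formula therefore gives $\Phi'(t)=(1-t)^{-1}\mathbb E\Gamma$, where
$$\Gamma=\frac12\sum_x\psi'(\lambda_x)\langle x,F(\mathsf Lh_t)x\rangle+\frac12\sum_\alpha\sum_{x,y}\frac{\psi'(\lambda_x)-\psi'(\lambda_y)}{\lambda_x-\lambda_y}\langle y,F(\partial_\alpha h_t)x\rangle^2 .$$
Here $x,y$ run over an orthonormal eigenbasis of $F=F(h_t)$. The quotient means $\psi''(\lambda_x)$ when $\lambda_x=\lambda_y$.

*Step 3: bounding $\Gamma$.* Fix $\alpha$ and set
$$c_{yx}=\langle y,\partial_\alpha x\rangle,\qquad e_{yx}=\langle y,\partial_\alpha Jx\rangle,\qquad H_{yx}=H_{xy}=\langle y,F(\partial_\alpha h_t)x\rangle.$$
By (4),
$$wH_{yx}=c_{yx}(\lambda_x-w^2\lambda_y)+e_{yx}.\tag{6}$$
By (5), the first sum in $\Gamma$ is the sum, over $\alpha$ and ordered pairs $(x,y)$, of the *drift terms*
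$$\psi'(\lambda_x)\,c_{yx}^2\,(w^2\lambda_y-\lambda_x).$$
For $\lambda_x<0$, define
$$s_{yx}=w^{-2}|\lambda_x|^{p-2}\big(\lambda_x^2c_{yx}^2+e_{yx}^2\big).$$
We bound the total contribution of each unordered pair $\{x,y\}$. It vanishes if both eigenvalues are nonnegative.

*Case 1: $\lambda_x=-u<0\le v=\lambda_y$.* Put $\beta=u+w^2v$. By (6), the contribution is
$$pu^{p-1}\Big(\frac{H_{yx}^2}{u+v}-c_{yx}^2\beta\Big)=\frac{pu^{p-1}}{w^2(u+v)}\Big((1-w^2)u\beta c_{yx}^2-2\beta c_{yx}e_{yx}+e_{yx}^2\Big).$$
The drift has cancelled the term that grows with $v$. Since $\beta\le u+v$ and $u\le u+v$, the contribution is at most
$$pw^{-2}u^{p-2}\big(u|c_{yx}|+|e_{yx}|\big)^2\le2p\,s_{yx}.$$

*Case 2: $\lambda_x=-u$ and $\lambda_y=-v$, with $u\ge v>0$.* By (6), $u^{p-2}H_{yx}^2\le2s_{yx}$. The difference quotient is at most $p^2u^{p-2}$, so the second-order terms contribute at most $2p^2s_{yx}$. The drift term of $(x,y)$ is nonpositive, which settles the case $x=y$.

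For $x\ne y$, the drift term of $(y,x)$ is $pv^{p-1}c_{xy}^2\gamma$, where $\gamma=w^2u-v$. If $\gamma\le v$, it is at most $ps_{xy}$. If $\gamma>v$, use (6) with $x$ and $y$ exchanged, which reads $c_{xy}\gamma=wH_{yx}-e_{xy}$. The term is then at most
$$pv^{p-2}(wH_{yx}-e_{xy})^2\le4p\,s_{yx}+2p\,s_{xy}.$$

Since $p\ge4$, the two cases give
$$\Gamma\le3p^2\sum_\alpha\sum_{x:\lambda_x<0}\sum_ys_{yx}.$$
For each $x$ we have
$$\sum_{\alpha,y}c_{yx}^2=\sum_\alpha\|\partial_\alpha x\|^2\le D,\qquad\sum_{\alpha,y}e_{yx}^2=(D+1)\|Jx\|^2.$$
Neither bound involves $N$. Writing $\|J\|$ for the operator norm and using $u^{p-2}\|J\|^2\le u^p+\|J\|^p$, we obtain
$$\Gamma\le9p^2Dw^{-2}\big(\operatorname{tr}\psi(F)+\dim V\cdot\|J\|^p\big).\tag{7}$$

*Step 4: the truncation error.* Since $3w^2\le1$, Hölder's inequality and Fact 2.4 give
$$\|J\|\le w^{D+1}\big(\mathbb E_z\|h_t\|_F^4\big)^{1/4}.$$
Write $B_t=\sqrt t\,g$. By the Hermite addition formula, the component of $h_t$ of degree $i$ in $g$ and degree $l$ in $z$ has squared norm $\binom{i+l}it^i(1-t)^l\,\mathbb E\|h_0^{(i+l)}\|_F^2$. Apply Fact 2.4 first in $z$ and then in $g$. Since $pt\le1$,
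$$\Big(\mathbb E_g\big(\mathbb E_z\|h_t\|_F^4\big)^{p/4}\Big)^{2/p}\le\sum_{j\le2D}\big((p-1)t+3(1-t)\big)^j\,\mathbb E\|h_0^{(j)}\|_F^2\le4^{2D}b^2 .$$
Thus $\mathbb E\|J\|^p\le(4w)^{pD}b^p$.

Combining this with (7) and $(1-t)^{-1}\le2$ gives
$$\Phi'\le18p^2Dw^{-2}\big(\Phi+d(4ew)^{pD}b^p\big).$$
Our choice of $\theta$ makes $18p^2Dw^{-2}\theta^2=pD$. By Grönwall's inequality,
$$\Phi(\theta^2)\le d(4e^2w)^{pD}b^p\le d\,2^{-pD}b^p.\qquad\blacksquare$$

### 4.2. Proof of Theorem 3.3

Let $\mathcal B$ be the outer product of $k$ independent uniform sign vectors. Its entries are orthonormal random variables. Put $a=(\mathbb E\|\mathcal B\|^2)^{1/2}$. Conditioning $\mathcal A$ on the signs of its factors gives $(2/\pi)^{k/2}\mathcal B$. So Jensen's inequality and Fact 2.3 yield $a\le C\,\mathbb E\|\mathcal A\|$. Every tensor satisfies $\mathcal H=\mathbb E[\langle\mathcal H,\mathcal B\rangle\mathcal B]$, and hence
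$$\|\mathcal H\|\le a\|\mathcal H\|_F.\tag{8}$$
We may assume $a>0$.

*Step 1: rescaling the factorization.* This step follows the idea of [3, 14]. Take $P,Q$ from Fact 2.2. Consider the finitely many matrices $Q(\mathcal B/\|\mathcal B\|)$ with $\|\mathcal B\|>0$, and compress all matrices to the span of their ranges.

Choose a point of largest determinant in their convex hull. After a congruence of the $Q$'s and the inverse congruence of the $P$'s, this point is the identity. First-order optimality then gives $\operatorname{tr}Q(\mathcal B/\|\mathcal B\|)\le d$. Also $\operatorname{tr}P(\mathcal Y)\le2$, because this trace is a convex combination of the numbers $1-\langle\mathcal Y,\mathcal B\rangle/\|\mathcal B\|$.

Put $q_1(\mathcal B)=\|\mathcal B\|\,Q(\mathcal B/\|\mathcal B\|)$, with $q_1=0$ when $\|\mathcal B\|=0$. For all $\mathcal Y\in K^\circ$,
$$\|\mathcal B\|-\langle\mathcal Y,\mathcal B\rangle=\operatorname{tr}\big(P(\mathcal Y)q_1(\mathcal B)\big),\qquad\mathbb E\|q_1\|_F^2\le d^2a^2.\tag{9}$$

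*Step 2: a low-degree bound.* Set
$$D=\lceil2\log_2d\rceil+2,\qquad\tau=\big(2e\sqrt N(2D)^{k/2-1}\big)^{-1},\qquad\kappa=\min\{1,\sqrt{\tau/\delta}\}.$$
For a function $q$ of $\mathcal B$ with values in a Euclidean space, define
$$f_q(\mathcal G)=\mathbb E_{\mathcal B}\Big[q(\mathcal B)\prod_{\alpha\in T}\big(1+\kappa\mathcal B_\alpha\operatorname{sgn}\mathcal G_\alpha\big)\Big].$$
We claim that
$$\mathbb E_{T,\mathcal G}\|f_q^{\le2D}\|_F^2\le2\,\mathbb E\|q\|_F^2.\tag{10}$$

The functions $\prod_{\alpha\in S}\operatorname{sgn}\mathcal G_\alpha$ are orthonormal, and each is orthogonal to all polynomials of degree less than $|S|$. So the left side of (10) is at most
$$\sum_{|S|\le2D}\tau^{|S|}\Big\|\mathbb E\Big[q\prod_{\alpha\in S}\mathcal B_\alpha\Big]\Big\|_F^2 .$$
Each product $\prod_{\alpha\in S}\mathcal B_\alpha$ is a Walsh character of the $kn$ underlying signs. The number of ordered $j$-tuples of indices whose product is a given character $\chi$ equals $\mathbb E[\chi(\sum_\alpha\mathcal B_\alpha)^j]$. The sum $\sum_\alpha\mathcal B_\alpha$ is a product of $k$ independent sums of $n$ signs. By Khintchine's inequality, the number of tuples is therefore at most $(nj)^{kj/2}$. Each character thus receives total weight at most
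$$1+\sum_{j=1}^{2D}\frac{\tau^j(nj)^{kj/2}}{j!}\le1+\sum_{j=1}^{2D}\big(e\tau\sqrt N\,j^{k/2-1}\big)^j\le2.$$
Parseval's identity proves (10).

*Step 3: applying positivity.* Take $\theta$ from Lemma 4.1. The map $q\mapsto\tilde f_q=U_\theta f_q^{\le2D}$ is linear, and $\mathbb E_{\mathcal G}\tilde f_q=\mathbb Eq$. Let $q_0(\mathcal B)=\|\mathcal B\|$, and let $\mathcal Z=\tilde f_q$ for $q(\mathcal B)=\mathcal B$. By (9), for every $\mathcal Y\in K^\circ$,
$$\tilde f_{q_0}-\langle\mathcal Y,\mathcal Z\rangle=\operatorname{tr}\big(P(\mathcal Y)\tilde f_{q_1}\big)\ge-2\nu(\tilde f_{q_1}).$$
Since $\kappa\le1$, the function $f_{q_1}$ is positive semidefinite. Maximize over $\mathcal Y$, apply Lemma 4.1 for each $T$, and use (10). This gives
$$\mathbb E\|\mathcal Z\|\le a+2d^{1/p}2^{-D}\sqrt2\,da\le2a.$$

*Step 4: extracting the linear term.* We use Bernstein's inequality, as in the standard proof of Pisier's bound on the Gaussian projection [17]. Let $\ell=\lceil\log N\rceil$. By (10),
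$$\mathbb E\|\mathcal Z-\mathcal Z^{\le\ell}\|_F^2\le2N\theta^{2\ell}\le2.$$
So (8) gives $\mathbb E\|\mathcal Z^{\le\ell}\|\le4a$.

Choose $\mathcal Y(T,\mathcal G)\in K^\circ$ with $\langle\mathcal Y,\mathcal Z^{(1)}\rangle=\|\mathcal Z^{(1)}\|$. The real polynomial $s\mapsto\mathbb E\langle\mathcal Y,U_s\mathcal Z^{\le\ell}\rangle$ has degree at most $\ell$. By Jensen's inequality, its absolute value on $[-1,1]$ is at most $4a$. Bernstein's inequality bounds its derivative at zero, so $\mathbb E\|\mathcal Z^{(1)}\|\le4\ell a$.

The entries of $\mathcal B$ are orthonormal, so
$$\mathcal Z^{(1)}=\sqrt{2/\pi}\,\theta\kappa\,P_T\mathcal G.$$
Since $1/\theta\le C\sqrt{\log N}$ and $1/\kappa\le C\sqrt{1+\delta\Lambda}$, the theorem follows for $\mathcal G$. Conditioning on the signs of $\mathcal G$ gives the version with signs. $\blacksquare$

### 4.3. Proof of Theorem 3.1 for Convex Regularizers

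Since $r\le N$ and $\Lambda\ge\sqrt N$, we may assume that $\rho\ge N^{-1/2}$ and that $N$ is large. Then $\rho\Lambda\ge1$. Put $\sigma=\operatorname{sgn}\mathcal S_0$. Success means that there are $\lambda>0$ and $\mathcal Y$ with
$$\lambda\mathcal Y\in\partial R(\mathcal L_0),\qquad P_\Omega\mathcal Y=\sigma,\qquad\|\mathcal Y\|_\infty\le1.\tag{11}$$
Choose $\mathcal Y$ as a function of $(\mathcal L_0,\sigma)$, and set $\mathcal Y=0$ on failure. With $\mathcal L'=\mathcal L_0-\mathcal A_1$, the subgradient inequality shows that
$$R(\mathcal L'+\mathcal H)\le R(\mathcal L_0)\quad\Longrightarrow\quad\langle\mathcal Y,\mathcal H\rangle\le\langle\mathcal Y,\mathcal A_1\rangle.\tag{12}$$

*The certificate is small on one component.* By exchangeability of the components,
$$\mathbb E\langle\mathcal Y,\mathcal A_1\rangle=r^{-1}\mathbb E\langle\mathcal Y,\mathcal L_0\rangle\le r^{-1}\mathbb E\|\mathcal L_0\|_1\le N/\sqrt r.$$
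Let $\mathcal A$ be a fresh Gaussian rank-one tensor, and put $\beta=\mathbb P_{\mathcal A}\big(R(\mathcal L'+\mathcal A)\le R(\mathcal L_0)\big)$. Given $\mathcal L'$, the tensors $\mathcal A$ and $\mathcal A_1$ are independent with the same law. Hence $\mathbb P(\beta\le s)\le s$ for all $s\ge0$, and $\mathbb E\beta^{-1/2}\le2$.

Average (12) over the event defining $\beta$ and use Cauchy–Schwarz. This gives $\langle\mathcal Y,\mathcal A_1\rangle\ge-\|\mathcal Y\|_F\,\beta^{-1/2}$. Therefore
$$\mathbb E\max\{0,\langle\mathcal Y,\mathcal A_1\rangle\}\le N/\sqrt r+2\sqrt N\le3N/\sqrt r.\tag{13}$$

*A symmetric body with a small lift.* Put
$$M(\mathcal H)=\max\{R(\mathcal L'+\mathcal H),R(\mathcal L'-\mathcal H)\},\qquad K=\{\mathcal H:M(\mathcal H)\le R(\mathcal L_0)\}.$$
The set $K$ is closed, convex, symmetric and independent of $\sigma$. It has a lift of size $2d$.

Given $\mathcal L'$, the value $M(\mathcal A_1)$ is at least its median with probability at least $1/2$. This event is invariant under $\mathcal A_1\mapsto-\mathcal A_1$. So with probability at least $1/4$, it occurs and also $R(\mathcal L_0)=M(\mathcal A_1)$. Call this event $\mathsf E$.

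On $\mathsf E$ we have $\mathbb P_{\mathcal A}(\mathcal A\in K)\ge1/2$. Proper subspaces have probability zero, so $K$ is the unit ball of a seminorm $\|\cdot\|_K$. Fact 2.3 gives $\mathbb E_{\mathcal A}\|\mathcal A\|_K\le C$. By Theorem 3.3, on $\mathsf E$,
$$\mathbb E_\sigma\|\sigma\|_K\le C\sqrt{\rho\Lambda}\,\log^{3/2}N.\tag{14}$$

*Conclusion.* Success and $\mathsf E$ occur together with probability at least $1/20$. Apply Markov's inequality to (13) and (14), and Chebyshev's inequality to $|\Omega|$. By (11) and (12), there is then an outcome on which
$$\frac{\rho N}2\le|\Omega|=\langle\mathcal Y,\sigma\rangle\le\langle\mathcal Y,\mathcal A_1\rangle\,\|\sigma\|_K\le C\frac N{\sqrt r}\sqrt{\rho\Lambda}\,\log^{3/2}N .$$
Rearranging proves the claim. $\blacksquare$

### 4.4. Proofs for Norms

Let $R$ be a norm of size $d$, and put $\phi_r=\mathbb ER(\mathcal L_0)>0$. A sum of $r+1$ terms equals $1/r$ times the total of its $r+1$ leave-one-out sums. Hence $\phi_{r+1}\le(1+1/r)\phi_r$.

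Given $\mathcal L_0$, define the seminorm
$$|\mathcal H|=\max_{\mathcal Y,\mathcal Y'\in\partial R(\mathcal L_0)}\langle\mathcal Y-\mathcal Y',\mathcal H\rangle\le R(\mathcal L_0+\mathcal H)+R(\mathcal L_0-\mathcal H)-2R(\mathcal L_0).$$
For a fresh $\mathcal A$, we get $\mathbb E|\mathcal A|\le2(\phi_{r+1}-\phi_r)\le2\phi_r/r$.

The set $\partial R(\mathcal L_0)$ is the section of the dual ball by the hyperplane $\langle\mathcal Y,\mathcal L_0\rangle=R(\mathcal L_0)$. By Fact 2.2, its difference set has a lift of size $2d$. Applying Theorem 3.3 conditionally on $\mathcal L_0$ gives
$$\mathbb E|P_T\mathcal G|\le C\sqrt{1+\delta\Lambda}\,\log^{3/2}N\cdot\phi_r/r,\tag{15}$$
and likewise with signs in place of $\mathcal G$.

By Fact 2.3, $R(\mathcal L_0)\ge c\phi_r$ outside an event whose probability can be made any small constant. We use this and Markov's inequality below without further comment.

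**Theorem 3.1 for norms.** As before, assume that $\rho\ge N^{-1/2}$ and that $N$ is large. Let $\mathcal W$ be an element of $\partial R(\mathcal L_0)$ of least $\ell_\infty$ norm, chosen as a function of $\mathcal L_0$. By Chebyshev's inequality, with probability $1-O(N^{-1/2})$ the set $\Omega$ has at least $\rho N/2$ elements and $\langle\mathcal W,\sigma\rangle\le\|\mathcal W\|_\infty\rho N/4$.

If (11) also holds, then $\|\mathcal W\|_\infty\le\lambda$, and so
$$|\sigma|\ge\langle\lambda\mathcal Y-\mathcal W,\sigma\rangle\ge\lambda\rho N/4,\qquad R(\mathcal L_0)=\lambda\langle\mathcal Y,\mathcal L_0\rangle\le\lambda\|\mathcal L_0\|_1 .$$
We have $\mathbb E\|\mathcal L_0\|_1\le N\sqrt r$. By (15), some successful outcome therefore satisfies
$$c\phi_r\le R(\mathcal L_0)\le\frac{4\|\mathcal L_0\|_1\,|\sigma|}{\rho N}\le C\sqrt{\frac\Lambda{\rho r}}\,\log^{3/2}N\cdot\phi_r .$$
Cancelling $\phi_r$ completes the proof. $\blacksquare$

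**Theorem 3.2.** Put $\delta=m/N$. If $\delta>\eta/4$, there is nothing to prove. Otherwise let $j=\lfloor1/\delta\rfloor\ge2/\eta$. Take exchangeable, mutually orthogonal subspaces $E_1,\dots,E_j$, each distributed as $E$, as follows.

- In case (a), use disjoint blocks of columns of a Haar orthogonal matrix.
- In case (b), assign each entry independently to at most one of $j$ classes, with probability $\delta$ for each class.

Let $Z$ count the subspaces for which (2) succeeds on $\mathcal L_0$. Then $\mathbb EZ\ge j\eta$, so $\mathbb EZ(Z-1)\ge j\eta(j\eta-1)$. By exchangeability, $E_1$ and $E_2$ both succeed with probability at least $\eta^2/2$.

On this event there are certificates $\mathcal Y_i\in E_i\cap\partial R(\mathcal L_0)$ for $i=1,2$. With $\mathcal H=P_{E_1}\mathcal L_0-P_{E_2}\mathcal L_0$, orthogonality gives
$$|\mathcal H|\ge\langle\mathcal Y_1-\mathcal Y_2,\mathcal H\rangle=2R(\mathcal L_0).\tag{16}$$

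*(a)* The seminorm $|\cdot|$ vanishes on $\mathcal L_0$, so only the components of $\mathcal H$ and $\mathcal G$ orthogonal to $\mathcal L_0$ matter. Given $\mathcal L_0$, both components are rotation invariant in that hyperplane. The mean length of the first is at most $\sqrt{2\delta}\,\|\mathcal L_0\|_F$, and that of the second is at least $c\sqrt N$. Hence
$$\mathbb E\frac{|\mathcal H|}{\|\mathcal L_0\|_F}\le C\sqrt{\delta/N}\ \mathbb E|\mathcal G|.$$
Now use $\mathbb E\|\mathcal L_0\|_F^2=rN$ and (15) with density one. Some outcome satisfying (16) then has
$$c\phi_r\le|\mathcal H|\le C\sqrt{\delta\Lambda/r}\,\log^{3/2}N\cdot\phi_r.$$
This proves (a).

*(b)* Here $\mathcal H$ is the entrywise product of $\mathcal L_0$ with independent uniform signs on a random set of density $2\delta$. The contraction principle for random signs and (15) give
$$\mathbb E\frac{|\mathcal H|}{\|\mathcal L_0\|_\infty}\le C\sqrt{1+\delta\Lambda}\,\log^{3/2}N\cdot\phi_r/r.$$
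Each entry of $\mathcal L_0$ is a Gaussian polynomial of degree $k$ with second moment $r$. Fact 2.4 with exponent $\log N$ therefore gives $\mathbb E\|\mathcal L_0\|_\infty\le C\sqrt r\log^{k/2}N$. As in (a), inequality (16) now yields
$$r\le C(1+\delta\Lambda)\log^{k+3}N.$$
When $r\ge2C\log^{k+3}N$, this implies $\delta\ge cr/(\Lambda\log^{k+3}N)$. $\blacksquare$

## 5. Conclusions and Future Work

We have shown that no fixed semidefinite regularizer of polynomial size brings tensor RPCA near its parameter count. For Gaussian 3-way tensors with a constant fraction of randomly signed errors, the recoverable CP rank is at most $n^{3/2}\,\mathrm{polylog}\,n$. For completion by norm minimization at ranks between $\mathrm{polylog}\,n$ and $n^{3/2}/\mathrm{polylog}\,n$, our bound and [13] determine the optimal number of entries up to logarithmic factors.

Three questions remain open here.

1. We do not prove a matching upper bound for (1). Does some regularizer of polynomial size correct a constant fraction of errors at rank $n^{3/2}/\mathrm{polylog}\,n$?
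2. Theorem 3.2(b) excludes very small ranks, because of the logarithmic losses in its proof. Does it hold at rank one?
3. Our results do not cover nonconvex methods or regularizers adapted to the data. Can the argument be extended to short adaptive sequences of semidefinite programs?
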